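# Gradient Descent with Projection Learns Low-Degree Polynomials at the Optimal Network Width and with the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression of a polynomial of constant degree $k$ on the unit sphere in $\mathbb R^d$ by a two-layer ReLU network trained by Gradient Descent with Projection (GDP). Yang and Li (2026) proved that $n\gtrsim \log(4/\delta)d^{2k}$ samples and width $m\gtrsim (n/d^k)^{25/2}d^{5/2}$ give risk $O(\log(4/\delta)d^k/n)$ with probability $1-\delta$. We show that, for the same network and algorithm, width $m\gtrsim n/d^k$ suffices. The guarantee holds at all steps after $O(d^k\log n)$, so early stopping is unnecessary. This width is optimal up to a constant factor for $k\ge3$, and optimal among widths above $Cd^k$ for $k\le2$. For $k\ge3$ and $n$ polynomial in $d$, the lower bound applies to every method of training this network. When $d\to\infty$ and $md^k/n\to\infty$, GDP attains the minimax risk with its exact leading constant. Finally, at a larger polynomial width, GDP is minimax optimal over all $L^2$-bounded polynomials of degree $k$ as soon as $n\gtrsim d^k$.

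## 1 Introduction

A wide neural network trained by gradient descent behaves like a kernel method for its Neural Tangent Kernel (NTK) (Jacot et al., 2018). On the sphere, the leading eigenspaces of the NTK consist of low-degree polynomials. These polynomials have therefore become a standard test of what trained networks can learn (Ghorbani et al., 2021; Nichani et al., 2022).

Yang and Li (2026) introduced GDP for this problem. GDP projects the residual onto the leading eigenvectors of the NTK Gram matrix before each gradient step. Their main theorem gives a nearly minimax optimal rate, but reaching risk $\varepsilon$ takes $\varepsilon^{-25/2}d^{5/2}$ neurons. The theorem also requires $n\gtrsim d^{2k}$, applies in a window of stopping times, and leaves the leading constant open.

We improve that theorem without changing the network, the initialization or the algorithm. With $L=\log(4/\delta)$ and under their sample size condition, Theorem 3.1 shows that, for $m\gtrsim d^kL$, the risk after $t$ steps is at most a constant times
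$$\frac{d^k+L}{n}+\frac Lm+\frac{e^{-ct/d^k}}{t},$$
simultaneously for all $t\ge1$. Thus $O(1/\varepsilon)$ neurons suffice at fixed confidence. The theorem also gives the exact constant in the first term. Theorem 3.3 shows that the term $1/m$ cannot be improved. Theorem 3.4 lowers the sample size threshold to $d^k$ for a larger class of targets.

**Relation to Existing Work.** Yang (2026) obtains the rate $d^k/n$, with an unspecified constant, for a different network whose activation is a learned combination of Gegenbauer polynomials. Once the degree is selected, that network outputs only polynomials of the right degree. A ReLU network also produces high-degree components, and these determine the width here.

For smooth activations, Nguyen and Mücke (2023) obtain kernel rates at width $1/\varepsilon$ times a power of $d$ and logarithmic factors, in analogy with random features (Rudi and Rosasco, 2017). Their argument needs a bounded second derivative. For deep ReLU networks, Zhou et al. (2026) obtain kernel rates using a linearization that asks for width at least $d^3T^7$ over $T$ steps. For kernel estimators on the high-dimensional sphere, Lu et al. (2025) determine the rates of spectral algorithms and Lu et al. (2024) compute Pinsker constants. These two works do not treat finite networks.

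Section 2 gives the setup and Section 3 the main results. Section 4 derives them from three technical results, which are proved in the appendix.

**Notations.** The sphere $\mathbb S^{d-1}$ carries the uniform probability measure. We write $\|\cdot\|$ for the $L^2$-norm of a function and for the norm of an operator, $|\cdot|$ for the Euclidean norm, and $\hat w=w/|w|$. On $\mathbb R^n$ we use $\langle g,g'\rangle_n=\frac1n\sum_ig_ig_i'$ and its norm $\|\cdot\|_n$, including when taking adjoints. The constants $c,C,d_0>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters $k,\eta,\kappa,\sigma_0,\gamma_0$ below. Like Yang and Li, we assume throughout that $d$ is at least a large constant $d_0$.

## 2 Problem Setup

### 2.1 Two-Layer Neural Network

We observe $y_i=f^*(x_i)+z_i$ for $i\le n$. The $x_i$ are i.i.d. uniform on $\mathbb S^{d-1}$. The $z_i$ are i.i.d., independent of the $x_i$, and satisfy $\mathbb Ee^{\lambda z_i}\le e^{\lambda^2\sigma_0^2/2}$ for all $\lambda$. Let $\sigma(u)=\max\{u,0\}$ and $\chi_w(x)=\mathbf 1\{w^\top x\ge0\}$. The network of Yang and Li, of width $m=2M$, is
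$$f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\sigma(w_j^\top x)+\frac1{\sqrt m}\sum_{j=1}^mb_j\chi_{w_j^0}(x),\qquad \theta=(w_j,b_j)_{j\le m}.\tag{1}$$
For $j\le M$, the initial weights $w_j^0\sim\mathcal N(0,\kappa^2I_d)$ and the uniform signs $a_j$ are independent. The other neurons have $w^0_{j+M}=w_j^0$ and $a_{j+M}=-a_j$. All $b_j$ start at zero, so the initial parameter $\theta_0$ satisfies $f_{\theta_0}=0$.

### 2.2 Kernel and Target Functions

With $\phi_w(x)=\chi_w(x)\,(x,1)\in\mathbb R^{d+1}$, the NTK is
$$K(x,x')=\mathbb E_w\,\phi_w(x)^\top\phi_w(x')=(1+x^\top x')\frac{\pi-\arccos(x^\top x')}{2\pi}.$$
Note that $K(x,x)=1$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $K_x=K(\cdot,x)$. The integral operator $\Sigma$ of $K$ multiplies spherical harmonics of degree $\ell$ by $\mu_\ell$. Let $V$ be the space of polynomials of degree at most $k\ge1$ on the sphere, and let $r=\dim V\asymp d^k$. By Appendix B,
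$$\mu:=\min_{\ell\le k}\mu_\ell\asymp d^{-k},\qquad \sup_{\ell>k}\mu_\ell\lesssim d^{-k-1}.\tag{2}$$
The target class of Yang and Li is $\mathcal F^*=\{f\in V:\|f\|_{\mathcal H}\le\gamma_0\}$. The risk of an estimator $\hat f$ is $\|\hat f-f^*\|^2$.

**Minimax Lower Bound.** The benchmark is the following form of the classical bound for linear models, proved in Appendix C.4.

**Proposition 2.1.** Let the noise be $\mathcal N(0,\sigma_0^2)$ and let $\varrho>0$. For every estimator there is $f^*\in V$ with $\|f^*\|\le\varrho$ such that, with probability $1-o(1)$ as $d\to\infty$,
$$\|\hat f-f^*\|^2\ge(1-o(1))\,\frac{r}{n/\sigma_0^2+2r/\varrho^2}.$$

The class $\mathcal F^*$ contains this ball for $\varrho^2=\gamma_0^2\mu$. Its minimax risk is therefore $\gtrsim d^k/n$ when $n\gtrsim d^{2k}$, and at least $(1-o(1))\sigma_0^2r/n$ when $n/d^{2k}\to\infty$.

### 2.3 Training by Gradient Descent with Projection

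Let $Sf=(f(x_i))_{i\le n}$ and $K_n=(K(x_i,x_j)/n)_{i,j\le n}$. Let $P$ be the orthogonal projection onto the top $r$ eigenvectors of $K_n$. For a constant learning rate $\eta\in(0,1)$, GDP performs the updates
$$\theta_{t+1}=\theta_t-\frac\eta n\sum_{i=1}^n(g_t)_i\nabla_\theta f_{\theta_t}(x_i),\qquad g_t=P(Sf_t-y),\qquad f_t=f_{\theta_t},\tag{3}$$
with the convention $\sigma'(u)=\mathbf 1\{u\ge0\}$. The degree $k$ is known, as in the theorem being improved.

## 3 Summary of Main Results

In this section $\delta\in(0,1)$ and $L=\log(4/\delta)$. Probabilities are over the sample, the noise and the initialization.

### 3.1 Sharp Risk Bound at Small Width

**Theorem 3.1.** Let $f^*\in\mathcal F^*$, $T\in\{1,2,\dots,\infty\}$ and $\tau=\min\{T,d^k\}$. Suppose that
$$n\ge Cd^k\tau L,\qquad m\ge C\tau L.$$
Then with probability at least $1-\delta$, simultaneously for all integers $1\le t\le T$,
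$$\|f_t-f^*\|\le\big(\sigma_0+Cd^{-1/4}\big)\sqrt{\frac rn}+C\left(\sqrt{\frac Ln}+\sqrt{\frac Lm}+\frac{e^{-ct/d^k}}{\sqrt t}\right).\tag{4}$$

The next corollary follows by substitution, with $T=\infty$ in (a) and (b).

**Corollary 3.2.** Let $f^*\in\mathcal F^*$. Each statement holds with probability at least $1-\delta$.

(a) If $n\ge Cd^{2k}L$ and $m\ge n/d^k$, then $\|f_t-f^*\|^2\lesssim Ld^k/n$ for all $t\gtrsim n/d^k$ and for all $t\ge Cd^k\log(n/d^{2k})$. If $m\ge Ln/d^k$, the bound improves to $(d^k+L)/n$.

(b) Fix $\delta$, and let $n\ge Cd^{2k}L$, $d\to\infty$ and $md^k/n\to\infty$. Then $\|f_t-f^*\|^2\le(1+o(1))\sigma_0^2r/n$ for all $t\ge Cd^k\log n$.

(c) For every $\varepsilon\in(0,1)$, the risk after $T=\lceil C/\varepsilon\rceil$ steps is at most $\varepsilon$, provided that $n\ge C'Ld^k/\varepsilon$ and $m\ge C'L/\varepsilon$ for a constant $C'$.

Part (a) contains Theorem 3.1 of Yang and Li (2026). Part (b) matches Proposition 2.1, constant included, when $n/d^{2k}\to\infty$.

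**Table 1.** Guarantees for the network (1) trained by GDP. Constant factors are omitted, except in the risk of Corollary 3.2(b), where $\delta$ is fixed and $d\to\infty$.

| Result | Targets | Sample size | Width | Steps | Risk |
|---|---|---|---|---|---|
| Yang and Li (2026) | $\mathcal F^*$ | $d^{2k}L$ | $(n/d^k)^{25/2}d^{5/2}$ | $t\asymp n/d^k$ | $Ld^k/n$ |
| Corollary 3.2(a) | $\mathcal F^*$ | $d^{2k}L$ | $n/d^k$ | all $t\ge d^k\log(n/d^{2k})$ | $Ld^k/n$ |
| Corollary 3.2(a) | $\mathcal F^*$ | $d^{2k}L$ | $Ln/d^k$ | all $t\ge d^k\log(n/d^{2k})$ | $(d^k+L)/n$ |
| Corollary 3.2(b) | $\mathcal F^*$ | $d^{2k}$ | $\gg n/d^k$ | all $t\ge d^k\log n$ | $(1+o(1))\sigma_0^2r/n$ |
| Theorem 3.4 | $L^2$-ball of $V$ | $d^kL$ | $n^2d^{2k+2}$ | all $t\ge d^k\log n$ | $Ld^k/n$ |

### 3.2 Optimality of the Width

**Theorem 3.3.**

(a) Let $k\ge3$ and $\alpha\ge1$. There are $c_\alpha,d_\alpha>0$ such that for $d\ge d_\alpha$ some $f^*\in\mathcal F^*$ has the following property. For each $m\le d^\alpha$, with probability at least $0.9$ over the initialization,
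$$\inf_\theta\|f_\theta-f^*\|^2\ge c_\alpha\min\{d^{-3},1/m\}.$$

(b) Let $k\ge1$, let $f^*\in\mathcal F^*$ satisfy $|\mathbb E_xf^*(x)|\ge\gamma_0/4$, and let $Cd^k\le m\le n/d^k$. For each $t\ge1$, the GDP iterate satisfies $\|f_t-f^*\|^2\ge c/m$ with probability at least $c$.

Targets as in (b) exist because $\mu_0\ge1/4$. Suppose that $n/d^{2k}\to\infty$ and that GDP has risk $O(d^k/n)$ over $\mathcal F^*$ with probability close to one. For $k\ge3$, the two parts together force $m\gtrsim n/d^k$. For $k\le2$, part (b) gives this conclusion among widths $m\ge Cd^k$. For $k\ge3$ and $n$ polynomial in $d$, part (a) gives it for every training method. These bounds concern the architecture (1), which has no biases and has frozen gates $\chi_{w_j^0}$.

### 3.3 Optimal Sample Size Threshold

The degree-$k$ component of a function in $\mathcal F^*$ has squared norm $O(d^{-k})$. For $n\ll d^{2k}$ it is therefore natural to consider the larger class of $L^2$-bounded polynomials. There, Proposition 2.1 gives the lower bound $d^k/n$ for all $n\gtrsim d^k$.

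**Theorem 3.4.** Let $f^*\in V$ with $\|f^*\|\le\gamma_0$. Suppose that $n\ge Cd^kL$ and $m\ge n^2d^{2k+2}$. Then with probability at least $1-\delta$, for all $t\ge Cd^k\log n$,
$$\|f_t-f^*\|\le\left[\sigma_0+C\sqrt L\left(d^{-1/4}+\sqrt{d^kL/n}\right)\right]\sqrt{\frac rn}.$$

For fixed $\delta$, this is the minimax rate for all $n\gtrsim d^k$. The constant is exact when $d\to\infty$ and $n/d^k\to\infty$. We do not claim that the width in this theorem is optimal.

## 4 Roadmap of Proofs

From now on $L\ge1$ is a free parameter, and "w.h.p." means with probability at least $1-Ce^{-L}$. Taking $L=\log(C/\delta)\asymp\log(4/\delta)$ gives the statements of Section 3.

### 4.1 Basic Definitions

Let $\Pi$ be the projection onto $V$, which is orthogonal in both $L^2$ and $\mathcal H$, and let $\Pi^\perp=I-\Pi$. The adjoint of $S:\mathcal H\to\mathbb R^n$ is $S^*g=\frac1n\sum_ig_iK_{x_i}$. Thus $K_n=SS^*$, and we put $\hat\Sigma=S^*S$.

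Define the Jacobian $J_\theta v=\nabla_\theta f_\theta(\cdot)^\top v$ and the projected Jacobian $Z_\theta=PSJ_\theta$. Then $\|Z_\theta\|^2\le2$, and (3) reads $\theta_{t+1}=\theta_t-\eta Z_{\theta_t}^*g_t$. Write $J=J_{\theta_0}$, $Z=Z_{\theta_0}$ and $N_\theta=f_\theta-J(\theta-\theta_0)$.

The infinite-width version of GDP is
$$\bar g_t=-(I-\eta K_n)^tPy,\qquad G_t=-\eta\sum_{s<t}\bar g_s,\qquad h_t=S^*G_t,$$
so that $\bar g_t=P(Sh_t-y)$. With $\xi_t=JZ^*G_t-h_t$ and $e_t=\theta_t-\theta_0-Z^*G_t$, we have
$$f_t=h_t+\xi_t+Je_t+N_{\theta_t}.\tag{5}$$

For $f^*\in V$ and $\tau=\min\{T,d^k\}$, define the deterministic quantities
$$\gamma=\|f^*\|_{\mathcal H},\qquad \omega=d^{-1/2}+\frac{d^kL}n,\qquad \nu=\sigma_0\frac{\sqrt r+\sqrt{2L}}{\sqrt n},\qquad B=1+\gamma+\nu\sqrt\tau.$$
Finally let $\beta_t=(t+1)^{-1/2}e^{-c_0t/\tau}$, where $c_0\in(0,1]$ is a small constant fixed in the proofs. Then
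$$\sum_t\beta_t\lesssim\sqrt\tau,\qquad\sum_t\beta_t^2\lesssim\log d,\qquad\sum_{s<t}\beta_s\beta_{t-1-s}\lesssim1.\tag{6}$$

### 4.2 Detailed Roadmap and Key Results

The three results below assume $f^*\in V$ and $n\ge Cd^kL$. In particular, $\omega$ may be taken smaller than any prescribed constant.

The first result describes the infinite-width iterates.

**Theorem 4.1.** W.h.p., for all $t\ge1$,
$$\|h_t-f^*\|\le(1+C\sqrt\omega)\nu+C\gamma\left(\sqrt{\omega L/n}+t^{-1/2}e^{-ct/d^k}\right).\tag{7}$$
On the same event,
$$\|\bar g_t\|_n\lesssim B\beta_t\quad(0\le t\le T),\qquad\sum_{t<T}\|S^*\bar g_t\|_{\mathcal H}\lesssim B.\tag{8}$$

The second controls the nonlinearity uniformly over the convex set
$$\Theta_R=\Big\{\theta:|\theta-\theta_0|\le R,\ \max_j|w_j-w_j^0|\le R\sqrt{\tau/m}\Big\}.$$

**Theorem 4.2.** Fix $R\ge1$. W.h.p., every $\theta\in\Theta_R$ satisfies $\|N_\theta\|\lesssim(R^2+R\sqrt L)/\sqrt m$ and $\|Z_\theta-Z\|\lesssim\zeta(R)$, where
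$$\zeta(R)=\min\left\{\frac1{\sqrt d}\left(\frac{R+\sqrt L}{\sqrt m}+\frac{r(L+\log n)}n\right),\ \left(R\sqrt{\frac\tau m}+\frac Lm\right)^{1/2}\right\}.$$

The third couples the network to the infinite-width iterates.

**Theorem 4.3.** Suppose that $m\ge C\tau L$, that $\zeta(B)\sqrt\tau\log d\le c$, and that either $n\ge d^k\tau L$ or $m\ge\tau^2$. Let $\mathcal E=B\big(\sqrt{L/m}+\zeta(B)\log d\big)$. Then w.h.p., for all $t\le T$,
$$\|f_t-h_t\|\lesssim\mathcal E+B^2/\sqrt m,\qquad|e_t|\lesssim\sqrt\tau\,\mathcal E.$$

### 4.3 Proofs of the Main Results

**Proof of Theorem 3.1.** The condition on $n$ gives $\nu\sqrt\tau\lesssim1$, so $B\lesssim1$. For $n\ge r$ we have $\sqrt{r/n}\,\log n\lesssim\log d$. Since $\log^2d\lesssim d^{1/4}$, it follows that
$$\zeta(B)\log d\lesssim d^{-1/4}\left(\sqrt{L/m}+rL/n+\sqrt{r/n}\right)\lesssim d^{-1/4}\tau^{-1/2}.\tag{9}$$
Hence Theorem 4.3 applies. Also $\sqrt\omega\,\nu\lesssim d^{-1/4}\sqrt{r/n}+\sqrt{L/n}+rL/n$. Adding the bounds of Theorems 4.1 and 4.3 gives (4) with an extra term $CrL/n$.

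If $\tau=d^k$, then $n\gtrsim r^2L$ and the extra term is $O(\sqrt{L/n})$. Otherwise $t\le T=\tau<d^k$, and it is $\lesssim1/T\lesssim t^{-1/2}e^{-ct/d^k}$. ∎

**Proof of Theorem 3.3.** We use the coefficients $s_\ell$, dimensions $D_\ell$ and polynomials $Q_\ell$ of Appendix B. Both parts use the fact that the odd parts of $\sigma(w^\top x)$ and of $\chi_w(x)v^\top x$ are linear in $x$ almost everywhere.

(a) Let $Y_3$ be a harmonic of degree 3 with unit norm, and let $f^*=\gamma_0\sqrt{\mu_3}\,Y_3$. Fix an odd $\ell>\max\{3,2\alpha\}$, and put $u_j=(b_j+b_{j+M})/\sqrt m$. Only the gates in (1) contribute to the harmonics of degrees $3$ and $\ell$. By (13),
$$\langle f_\theta,Y_3\rangle=s_3\sum_{j\le M}u_jY_3(\hat w_j^0),\qquad\|f_\theta-f^*\|^2\ge s_\ell^2D_\ell\sum_{i,j\le M}u_iu_jQ_\ell\big((\hat w_i^0)^\top\hat w_j^0\big).$$
The matrix in the last sum has unit diagonal. The squared Frobenius norm of its off-diagonal part has mean at most $M^2/D_\ell$, which tends to zero as $d\to\infty$. By Markov's inequality, with probability at least $0.9$ this matrix is $\succeq I/2$ and $\sum_jY_3(\hat w_j^0)^2\le20M$.

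Work on this event and fix $\theta$. If $\|f_\theta-f^*\|\ge\|f^*\|/2$, the risk is $\gtrsim d^{-3}$. Otherwise $\langle f_\theta,Y_3\rangle\ge\gamma_0\sqrt{\mu_3}/2\asymp|s_3|$, and Cauchy–Schwarz gives $|u|^2\gtrsim1/m$. The risk is then at least $s_\ell^2D_\ell|u|^2/2\ge c_\alpha/m$.

(b) Take $T=\infty$, and let $L$ be a constant to be chosen. Suppose $m\ge C'd^k$ with $C'/L$ large. Then $n\ge md^k\ge C'd^{2k}$, so the hypotheses of Theorem 3.1 hold. As $r/n\lesssim1/m$, inequality (9) gives $\mathcal E\lesssim\sqrt{L/m}$.

The operator $\Pi^\perp JJ^*\Pi^\perp$ on $L^2$ is an average of $M$ i.i.d. positive operators with bounded trace and mean $\Sigma\Pi^\perp$. Lemma A.1 and (2) give $\|\Pi^\perp J\|^2\lesssim d^{-k-1/2}+L/m$ w.h.p. Let $\Pi_o$ be the projection onto odd harmonics of degree above $k$. It annihilates $f^*$ and every $N_\theta$. By (5) and Theorem 4.3, w.h.p. we have $\|f_t-h_t\|\lesssim\sqrt{L/m}$ and
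$$\|f_t-f^*\|\ge\|\Pi_oJZ^*G_t\|-C\big(d^{-1/2}+L/C'\big)^{1/2}\sqrt{L/m}.\tag{10}$$

Condition on data satisfying (8). If $|\mathbb E_xh_t|<\gamma_0/8$, then $\|h_t-f^*\|\ge\gamma_0/8$. On the event above, this gives $\|f_t-f^*\|\ge\gamma_0/16$, which suffices.

Suppose instead that $|\mathbb E_xh_t|\ge\gamma_0/8$. With $\psi(w)=\langle G_t,S\chi_w\rangle_n$, we have
$$\Pi_oJZ^*G_t=\frac1M\sum_{j\le M}X_j,\qquad X_j=\psi(w_j^0)\,\Pi_o\chi_{w_j^0}.$$
By (13), $\|\Pi_o\chi_w\|\asymp1$. Moreover $\mathbb E\psi=\mathbb E_xh_t/(2\mu_0)$, and $\mathbb E\psi^2\le\|h_t\|_{\mathcal H}^2\lesssim1$ by (8). Thus $\mathbb E\|X_1\|\gtrsim1$ and $\mathbb E\|X_1\|^2\lesssim1$.

Let $W=\|\sum_jX_j\|$, and let $X_1'$ be an independent copy of $X_1$. Symmetrization and the Khintchine–Kahane inequality give
$$\mathbb EW\gtrsim\sqrt M\,\mathbb E\|X_1-X_1'\|\ge\sqrt M\big(\mathbb E\|X_1\|-\|\mathbb EX_1\|\big).$$
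Since also $\mathbb EW\ge M\|\mathbb EX_1\|$, we obtain $\mathbb EW\gtrsim\sqrt M$. The variance of $W$ is at most $M\mathbb E\|X_1\|^2\lesssim M$. By the Paley–Zygmund inequality, $W/M\ge c_2/\sqrt m$ with conditional probability at least $c_2$, where $c_2>0$ does not depend on $L$.

Choose $L$ so that the exceptional events have total probability at most $c_2/4$. Then choose $C'$ and $d_0$ so that the subtracted term in (10) is at most $c_2/(2\sqrt m)$. ∎

**Proof of Theorem 3.4.** Take $T=\infty$. By (2), $\gamma\le B\lesssim d^{k/2}$. We have $m\ge\tau^2$ and $m\ge C\tau L$. The second entry in the definition of $\zeta$ gives
$$\zeta(B)^2\lesssim d^k/\sqrt m+L/m\lesssim1/(nd).$$
Theorem 4.3 therefore applies and yields $\|f_t-h_t\|\lesssim d^{-1/4}\sqrt{r/n}$. For $t\ge Cd^k\log n$, the right side of (7) is at most $(\sigma_0+C\sqrt{\omega L})\sqrt{r/n}$. Adding the two bounds proves the theorem. ∎

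### 4.4 Proof Strategy

Decompositions like (5) appear in Nitanda and Suzuki (2021), Nguyen and Mücke (2023) and Zhou et al. (2026). Confining activation changes to thin slabs goes back to Du et al. (2019). The split of the kernel by degree, and the near-orthogonality used in Theorem 3.3(a), come from Ghorbani et al. (2021) and Mei et al. (2022). Lemma C.2(c) uses the small-ball method of Koltchinskii and Mendelson (2015), with a split by degree as in Celentano et al. (2021).

The gain in width has three sources. First, the ReLU remainder is measured in $L^2$. Slabs of different neurons overlap little, so the remainder has order $m^{-1/2}$, as for a smooth activation. Second, a projected residual is close to a polynomial, and a polynomial cannot concentrate on a thin slab. This gives the first bound on $Z_\theta-Z$. Third, the random feature error $\xi_t$ is controlled by the length (8) of the infinite-width path, which stays bounded as $T$ grows.

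## 5 Conclusion

GDP attains the minimax rate for degree-$k$ spherical polynomials at width of order $n/d^k$. In high dimension it attains the exact minimax constant at any width of larger order. The matching lower bound covers all widths for $k\ge3$ and widths above $Cd^k$ for $k\le2$. The remaining widths for $k\le2$, and the optimal width for the $L^2$-bounded class, are left open.

## Appendix A. Mathematical Tools

We use the following known results. The $X_j$, $j\le M$, are i.i.d. with average $\bar X$. The dimension-free matrix inequalities extend to operators on separable Hilbert spaces by increasing finite-dimensional compressions.

**(T1)** (Pinelis, 1994.) Let $X_j$ take values in a Hilbert space, with $\|X_j\|\le b$ and $\mathbb E\|X_j\|^2\le v^2$. Then w.h.p. $\|\bar X-\mathbb EX_1\|\lesssim v\sqrt{L/M}+bL/M$. Integrating the tail gives the same bound for $(\mathbb E\|\bar X-\mathbb EX_1\|^L)^{1/L}$. In particular, if $X_j\in[0,1]$, then w.h.p. $\bar X\lesssim\mathbb EX_1+L/M$.

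**(T2)** (Tropp, 2015, Theorem 7.2.1 and the proof of Theorem 5.1.1.) Let $X_j\succeq0$, $\operatorname{tr}X_j\le1$ and $\|\mathbb EX_j\|\le\lambda$. For $u\ge\lambda+1/M$,
$$\Pr(\|\bar X\|>u)\le\frac{2e}u\left(\frac{e\lambda}u\right)^{Mu-1}.\tag{11}$$
Here the intrinsic dimension has been bounded by $1/\|\mathbb EX_1\|$, and the right side is nondecreasing in $\lambda$. For $r\times r$ matrices we also have $\mathbb Ee^{M\|\bar X\|}\le re^{(e-1)M\lambda}$.

**(T3)** (Tropp, 2015, Theorem 7.3.1.) Let $\mathbb EX_j=0$, $\|X_j\|\le b$, $\mathbb EX_jX_j^*\preceq V_1$ and $\mathbb EX_j^*X_j\preceq V_2$. Suppose $\max_i\|V_i\|=1$ and $\operatorname{tr}V_1+\operatorname{tr}V_2\le D$. Then w.h.p. $\|\bar X\|\lesssim\sqrt{(L+\log D)/M}+b(L+\log D)/M$.

**(T4)** (Oliveira, 2016.) Let $X_j\in\mathbb R^r$ satisfy $\mathbb EX_jX_j^\top=I$ and $\mathbb E(v^\top X_j)^4\lesssim|v|^4$ for all $v$. Then w.h.p. $\frac1M\sum_jX_jX_j^\top\succeq\big(1-C\sqrt{(r+L)/M}\big)I$.

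**(T5)** (Hsu et al., 2012.) For a fixed orthogonal projection $P$ of rank $r$, w.h.p. $|Pz|^2\le\sigma_0^2(r+2\sqrt{rL}+2L)$. Hence $\|Pz\|_n\le\nu$.

**(T6)** (Boucheron et al., 2013, Theorem 6.7.) Let $\Gamma$ be a function of independent variables, and let $\Gamma_j$ be its infimum over the $j$-th variable. If $\sum_j(\Gamma-\Gamma_j)^2\le v$, then $\Pr(\Gamma>\mathbb E\Gamma+u)\le e^{-u^2/(2v)}$.

**(T7)** (Goldberg and Jerrum, 1995; Boucheron et al., 2013, Chapter 13.) Suppose that $p_w(g)$ is a quadratic polynomial in $g\in\mathbb R^r$ for each $w$. The sets $\{w:p_w(g)\ge0\}$, indexed by $g$, have VC dimension $O(r)$. Hence, w.h.p., their frequencies among $M$ i.i.d. points are all within $C\sqrt{(r+L)/M}$ of their probabilities.

The next lemma removes the usual logarithm from the matrix Chernoff bound at the cost of a small power of $\lambda$.

**Lemma A.1.** In the setting of (T2), fix $a\in(0,1)$. W.h.p.,
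$$\|\bar X\|\le C_a\left(\lambda^{1-a}+\frac LM\right)\qquad\text{and}\qquad\|\bar X\|\le C\left(\lambda+\frac{L+\log M}M\right).$$

**Proof.** Let $u$ be the first right side. We may assume $u\le1$, since $\|\bar X\|\le1$. Then $\lambda\le(u/C_a)^{1+a}$. For large $C_a$, this gives $e\lambda/u\le u^a/e$, and also $Mu-1\ge L+1/a$. So (11) is at most $2e^{1-L}$. If $u$ is the second right side, then $e\lambda/u\le1/e$, $1/u\le M$ and $Mu-1\ge L+\log M$, with the same conclusion. ∎

Finally, for $\lambda\in[0,2]$ we have $|1-\eta\lambda|\le1-\min\{\eta,1-\eta\}\lambda$. Therefore
$$\lambda^a|1-\eta\lambda|^t\lesssim(t+1)^{-a}e^{-c\lambda t}\qquad(0\le a\le3/2,\ t\ge0).\tag{12}$$

## Appendix B. Background on Harmonic Analysis on Spheres

The harmonics of degree $\ell$ form a space of dimension $D_\ell$. This dimension is nondecreasing in $\ell$ and has order $d^\ell$ for fixed $\ell$. An orthonormal basis satisfies the addition formula $\sum_iY_{\ell i}(x)Y_{\ell i}(x')=D_\ell Q_\ell(x^\top x')$, where $Q_\ell$ is the Gegenbauer polynomial with $Q_\ell(1)=1$. Hence $\mathbb E_xQ_\ell(x^\top x')^2=1/D_\ell$. If $Y(x)\in\mathbb R^r$ lists an orthonormal basis of $V$, then $|Y(x)|^2=r$. Polynomials of degree at most $k+1$ satisfy $\|p\|_{L^4}\lesssim\|p\|$ (Beckner, 1992).

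The gate has the expansion
$$\chi_w(x)=\sum_\ell s_\ell D_\ell Q_\ell(\hat w^\top x).\tag{13}$$
Here $s_0=1/2$, $s_\ell=0$ for even $\ell\ge2$, and $s_\ell^2$ has order $d^{-\ell}$ for each fixed odd $\ell$ (Bach, 2017, Appendix D). The three-term recurrence for $Q_\ell$ then gives, as in Yang and Li (2026),
$$\mu_\ell=s_\ell^2+\frac{\ell s_{\ell-1}^2+(\ell+d-2)s_{\ell+1}^2}{2\ell+d-2}.$$
So $\mu_\ell\asymp d^{-\ell}$ for $\ell\le k$. Since $\sum_\ell\mu_\ell D_\ell=K(x,x)=1$, we also have $\mu_\ell\le1/D_{k+1}$ for $\ell>k$. This proves (2).

Let $A(w,\rho)=\{x:|w^\top x|\le\rho\}$. Let $|w\wedge w'|$ be the area of the parallelogram spanned by $w$ and $w'$.

**Lemma B.1.**

(a) For $p\in V$ and a unit vector $u$, $\mathbb E_x[p^2\mathbf 1_{A(u,\rho/\sqrt d)}]\lesssim\min\{1,\rho\}\|p\|^2$.

(b) $\Pr_x\big(A(w,\rho)\cap A(w',\rho')\big)\le d\rho\rho'/|w\wedge w'|$.

(c) For independent $w,w'\sim\mathcal N(0,\kappa^2I_d)$, both $U=d/|w|^2$ and $U=d/|w\wedge w'|$ satisfy $\mathbb E[U\mathbf 1\{U>4/\kappa^2\}]\lesssim e^{-cd}$.

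**Proof.** (a) Assume $\rho\le1$ and let $v=\sqrt d\,u^\top x$. The function $\varphi(v)=\mathbb E[p^2\mid v]$ is a nonnegative polynomial of degree at most $2k$. On $[-1,1]$, the density of $v$ lies between two positive absolute constants. Equivalence of norms on polynomials of degree at most $2k$ gives $\sup_{[-1,1]}\varphi\lesssim\int_{-1}^1\varphi\lesssim\|p\|^2$. Now integrate over $|v|\le\rho$.

(b) The projection of $x$ onto the plane of $w,w'$ has density at most $d/(2\pi)$. The two constraints define a parallelogram of area $4\rho\rho'/|w\wedge w'|$ in that plane.

(c) The variable $|w|^2/\kappa^2$ is chi-squared with $d$ degrees of freedom. The variable $|w\wedge w'|^2/\kappa^4$ is a product of independent chi-squared variables with $d$ and $d-1$ degrees of freedom. In both cases $\mathbb EU^2\lesssim1$ and $\Pr(U>4/\kappa^2)\lesssim e^{-cd}$. Apply Cauchy–Schwarz. ∎

## Appendix C. Detailed Proofs

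### C.1 Proof of Theorem 4.1

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $K_n$. They lie in $[0,1]$. For any function $f$ on the sphere, put $\hat Pf=S^*K_n^{-1}PSf$, with the inverse taken on the range of $P$. Then $S\hat P=PS$. On $\mathcal H$, the operator $\hat P$ is the projection onto the top $r$ eigenfunctions of $\hat\Sigma$. Let $P_V$ be the orthogonal projection of $\mathbb R^n$ onto $SV$, and let $f^*_\ell$ be the degree-$\ell$ harmonic component of $f^*$.

**Lemma C.1.** If $n\ge Cd^kL$, then w.h.p. $\|Pz\|_n\le\nu$ and the following hold.

(a) $\|p\|\le(1+C\sqrt\omega)\|Sp\|_n$ for $p\in V$, and $\|S\Pi^\perp h\|_n^2\lesssim\omega\mu\|h\|_{\mathcal H}^2$ for $h\in\mathcal H$.

(b) $\hat\lambda_r\ge\mu/2$ and $\hat\lambda_{r+1}\lesssim\omega\mu$.

(c) $\|\hat Pf\|\le(1+C\sqrt\omega)\|PSf\|_n$ for every $f$, and $\|(I-\hat P)h\|\lesssim\sqrt{\omega\mu}\,\|(I-\hat P)h\|_{\mathcal H}$ for $h\in\mathcal H$.

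(d) $\|(\hat\Sigma-\mu_\ell)f^*_\ell\|_{\mathcal H}\lesssim\gamma\sqrt{\mu_\ell L/n}$ for $\ell\le k$.

(e) $\Delta:=\|(I-P_V)P\|$ satisfies $\Delta^2\lesssim r(L+\log n)/n$.

**Proof.** The noise bound is (T5), conditionally on the $x_i$.

(a) Apply (T4) to the vectors $Y(x_i)$. Then apply Lemma A.1 to $\Pi^\perp K_{x_i}\otimes\Pi^\perp K_{x_i}$, with $\lambda=Cd^{-k-1}$ and $a=1/(2k+2)$. The resulting bound is $d^{-k-1/2}+L/n\asymp\omega\mu$.

(b) Write $K_n=S\Pi S^*+K_n^\perp$ with $K_n^\perp=S\Pi^\perp S^*\succeq0$. By (a), $\|Sp\|_n^2\ge\frac\mu2\|p\|_{\mathcal H}^2$ on $V$. So the first summand has exactly $r$ nonzero eigenvalues, each at least $\mu/2$. Also $\|K_n^\perp\|\lesssim\omega\mu$. Weyl's inequality gives the claim.

(c) Splitting $h=\Pi h+\Pi^\perp h$ and using (a) and (2), we get
$$\|h\|\le(1+C\sqrt\omega)\|Sh\|_n+C\sqrt{\omega\mu}\,\|h\|_{\mathcal H}.$$
By (b), $\|h\|_{\mathcal H}^2\le2\|Sh\|_n^2/\mu$ on the range of $\hat P$, and $\|Sh\|_n^2\lesssim\omega\mu\|h\|_{\mathcal H}^2$ on its orthogonal complement in $\mathcal H$. Both claims follow.

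(d) Apply (T1) to $f^*_\ell(x_i)K_{x_i}$, which has mean $\mu_\ell f_\ell^*$. We may take $v=\gamma\sqrt{\mu_\ell}$ and $b=\sqrt r\,v$. The term with $b$ is absorbed because $n\gtrsim rL$.

(e) Each $g$ in the range of $P$ equals $K_nu$ for some $u$ in that range with $\|u\|_n\le2\|g\|_n/\mu$. Then $(I-P_V)g=(I-P_V)K_n^\perp u$. Splitting $u=P_Vu+(I-P_V)u$ gives
$$\Delta\le\frac2\mu\big(\|K_n^\perp P_V\|+C\omega\mu\Delta\big).$$
Since $\omega$ is small, this and (a) imply
$$\Delta\lesssim\mu^{-1}\|K_n^\perp P_V\|\lesssim\mu^{-1/2}\sup_{p\in V,\ \|p\|=1}\|\Pi^\perp\hat\Sigma p\|_{\mathcal H}.$$
The last supremum is the norm of the average of the operators $X_i:p\mapsto p(x_i)\Pi^\perp K_{x_i}$ from $(V,\|\cdot\|)$ to $\mathcal H$. They have mean zero and norm at most $\sqrt r$. Moreover $\mathbb EX_i^*X_i\preceq I_V$, and $\mathbb EX_iX_i^*=r\Sigma\Pi^\perp$ has norm at most $1$ and trace at most $r$. By (T3), $\Delta\lesssim\sqrt v+v$ with $v=r(L+\log n)/n$. As $\Delta\le1$, we conclude that $\Delta^2\lesssim v$. ∎

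**Proof of Theorem 4.1.** Work on the event of Lemma C.1. The function $h_t$ lies in the range of $\hat P$, and
$$S(h_t-\hat Pf^*)=\big(I-(I-\eta K_n)^t\big)Pz-(I-\eta K_n)^tPSf^*.$$
The first term has norm at most $\nu$. By (12) and part (b), the second has norm
$$\|\hat\Sigma^{1/2}(I-\eta\hat\Sigma)^t\hat Pf^*\|_{\mathcal H}\lesssim\gamma(t+1)^{-1/2}e^{-ct/d^k}.$$
On the range of $I-\hat P$ in $\mathcal H$, we have $\hat\Sigma\preceq\mu_\ell/2$ for every $\ell\le k$. Part (d) therefore gives
$$\|(I-\hat P)f_\ell^*\|_{\mathcal H}\le\frac2{\mu_\ell}\|(\hat\Sigma-\mu_\ell)f^*_\ell\|_{\mathcal H}\lesssim\gamma\sqrt{\frac L{n\mu}}.$$
Applying part (c) to $h_t-\hat Pf^*$ and to $(I-\hat P)f^*$ proves (7).

For $t\le T$ we have $e^{-ct/d^k}\lesssim e^{-ct/\tau}$. Hence, for $c_0\le c/2$,
$$\|\bar g_t\|_n\lesssim\big(\gamma(t+1)^{-1/2}+\nu\big)e^{-ct/\tau}\lesssim B\beta_t.$$

It remains to bound the path length. With $v_\ell=\hat Pf_\ell^*$,
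$$-S^*\bar g_t=S^*(I-\eta K_n)^tPz+\sum_{\ell\le k}\hat\Sigma(I-\eta\hat\Sigma)^tv_\ell.$$
The noise term has $\mathcal H$-norm $\lesssim\nu\beta_t$, which sums to $O(\nu\sqrt\tau)$. For the $\ell$-th signal term, use (12) with $a=1/2$ when $t\le1/\mu_\ell$ and with $a=3/2$ otherwise. This gives
$$\sum_t\|\hat\Sigma(I-\eta\hat\Sigma)^tv_\ell\|_{\mathcal H}\lesssim\mu_\ell^{-1/2}\|\hat\Sigma^{1/2}v_\ell\|_{\mathcal H}+\mu_\ell^{1/2}\|\hat\Sigma^{-1/2}v_\ell\|_{\mathcal H}.$$
Now $\lambda/\mu_\ell+\mu_\ell/\lambda=2+(\lambda-\mu_\ell)^2/(\lambda\mu_\ell)$. By parts (b) and (d), the square of the right side is at most a constant times
$$\gamma^2+\frac{\|(\hat\Sigma-\mu_\ell)v_\ell\|_{\mathcal H}^2}{\mu\mu_\ell}\lesssim\gamma^2\left(1+\frac L{n\mu}\right)\lesssim\gamma^2.$$
This proves (8). ∎

### C.2 Proof of Theorem 4.2

Let $\rho_*=R\sqrt{\tau/m}$. For $\theta\in\Theta_R$, put $\rho_j=|w_j-w_j^0|$ and $A_j=A(w_j^0,\rho_j)$. Then $\sum_j\rho_j^2\le R^2$ and $\rho_j\le\rho_*$. The gates $\chi_{w_j}$ and $\chi_{w_j^0}$ agree outside $A_j$.

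**The remainder.** For real $a,b$ we have $|\sigma(a+b)-\sigma(a)-\sigma'(a)b|\le|b|\mathbf 1\{|a|\le|b|\}$. Thus $|N_\theta|\le m^{-1/2}\sum_j\rho_j\mathbf 1_{A_j}$. It follows that $\|N_\theta\|\le2\Gamma/\sqrt m$, where
$$\Gamma=\max\Big\{\Big\|\sum_{j\le M}\rho_j\mathbf 1_{A(w_j^0,\rho_j)}\Big\|:\rho\in[0,\rho_*]^M,\ |\rho|\le R\Big\}.$$
Let $U_{ij}=d/|w_i^0\wedge w_j^0|$. Expanding the square and using Lemma B.1(b),
$$\Gamma^2\le R^2+\max_\rho\sum_{i\ne j}\rho_i^2\rho_j^2U_{ij}\le R^2+\frac{4R^4}{\kappa^2}+\rho_*^4\sum_{i\ne j}U_{ij}\mathbf 1\{U_{ij}>4/\kappa^2\}.$$
By Lemma B.1(c) and $\tau\le d^k$, we get $\mathbb E\Gamma^2\lesssim R^4(1+\tau^2e^{-cd})\lesssim R^4$. If $\rho$ is a maximizer, changing $w_j^0$ decreases $\Gamma$ by at most $\rho_j$. So (T6) applies with $v=R^2$, and w.h.p. $\Gamma\lesssim R^2+R\sqrt L$.

**The Jacobian: second entry of $\zeta$.** Let $g$ be in the range of $P$ with $\|g\|_n=1$. Then
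$$|(Z_\theta-Z)^*g|^2=\frac1m\sum_{j\le m}|v_j|^2,\qquad v_j=\frac1n\sum_ig_i\,(\chi_{w_j}-\chi_{w_j^0})(x_i)\,x_i.\tag{14}$$
By Cauchy–Schwarz, $|v_j|^2$ is at most the fraction of sample points in $A(w_j^0,\rho_*)$. Given the sample, these fractions are i.i.d. for $j\le M$, lie in $[0,1]$, and have mean at most $\rho_*/\kappa$. By (T1), their average is $\lesssim\rho_*+L/m$ w.h.p.

**The Jacobian: first entry of $\zeta$.** For a unit vector $u$ and $\rho\in[0,\infty]$, define
$$q(u,\rho)=\Big\|\frac1n\sum_iY(x_i)Y(x_i)^\top\mathbf 1\{x_i\in A(u,\rho/\sqrt d)\}\Big\|.$$
Lemma B.1(a) and the exponential moment bound in (T2) show that
$$\mathbb E\exp\Big(\frac nr\big[q(u,\rho)-C\min\{1,\rho\}\big]\Big)\le r.$$
Let $\Lambda(u)$ be the maximum of $1$ and of this exponent over $\rho\in\{1/n,2/n,\dots,1,\infty\}$. Then $\mathbb Ee^{\Lambda(u)}\lesssim n^2$. Monotonicity in $\rho$ gives
$$q(u,\rho)\lesssim\min\{1,\rho\}+r\Lambda(u)/n\qquad\text{for all }\rho.\tag{15}$$
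The initialization is independent of the sample. By Markov's inequality, w.h.p. $\frac1m\sum_je^{\Lambda(\hat w_j^0)}\lesssim n^2e^L$. Since $v\mapsto e^{\sqrt v}$ is convex on $[1,\infty)$, Jensen's inequality yields
$$\frac1m\sum_j\Lambda(\hat w_j^0)^2\lesssim(L+\log n)^2.\tag{16}$$

Let $U_j=d/|w_j^0|^2$ and $\tilde\rho_j=\rho_j\sqrt{U_j}$, so that $A_j=A(\hat w_j^0,\tilde\rho_j/\sqrt d)$. W.h.p., uniformly over $\Theta_R$,
$$\frac1m\sum_j\min\{1,\tilde\rho_j^2\}\le\frac{4R^2}{\kappa^2m}+\frac1M\sum_{j\le M}\min\{1,\rho_*^2U_j\}\mathbf 1\{U_j>4/\kappa^2\}\lesssim\frac{R^2+L}m.\tag{17}$$
The last step uses (T1): by Lemma B.1(c), each summand has mean $\lesssim\rho_*^2e^{-cd}\lesssim R^2/m$.

Put $q_j=q(\hat w_j^0,\tilde\rho_j)$. By Lemma C.1, $g=Sp+g'$ with $p\in V$, $\|p\|\le2$ and $\|g'\|_n\le\Delta$. Hence $\frac1n\sum_{x_i\in A_j}g_i^2\lesssim q_j+\Delta^2$. For a unit vector $u$, the function $u^\top x$ lies in $V$ and has squared norm $1/d$. Hence $\frac1n\sum_{x_i\in A_j}(u^\top x_i)^2\le q_j/d$. Cauchy–Schwarz now gives
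$$|v_j|^2\lesssim(q_j+\Delta^2)^2/d.$$
Insert this in (14), and use (15), (16), (17) and Lemma C.1(e). The result is the first entry of $\zeta(R)$. ∎

### C.3 Proof of Theorem 4.3

For $g$ in the range of $P$, let $F_g(w)=\frac1n\sum_ig_i\phi_w(x_i)$. Since $a_j^2=1$,
$$JZ^*g=\frac1M\sum_{j\le M}\phi_{w_j^0}(\cdot)^\top F_g(w_j^0),\qquad|Z^*g|^2=\frac1M\sum_{j\le M}|F_g(w_j^0)|^2.\tag{18}$$
By the definition of $K$, every finite signed measure $\pi$ on the sphere satisfies
$$\mathbb E_w\Big|\int\phi_w\,d\pi\Big|^2=\Big\|\int K_x\,d\pi(x)\Big\|_{\mathcal H}^2=\sup_{\|h\|_{\mathcal H}\le1}\Big(\int h\,d\pi\Big)^2.\tag{19}$$

**Lemma C.2.** Assume the hypotheses of Theorem 4.3, and condition on data satisfying Lemma C.1. The following hold w.h.p. over the initialization.

(a) $\Xi:=\sum_{t<T}\big(\|\xi_{t+1}-\xi_t\|+\|S(\xi_{t+1}-\xi_t)\|_n\big)\lesssim B\sqrt{L/m}$.

(b) $\|(I-\hat P)Jv\|\lesssim|v|/\sqrt\tau$ for all $v$.

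(c) If $\tau=d^k$, then $|Z^*g|^2\gtrsim\|g\|_n^2/\tau$ for all $g$ in the range of $P$.

**Proof.** (a) We have $\xi_{t+1}-\xi_t=-\eta(JZ^*-S^*)\bar g_t$. By (18), $JZ^*g$ is an average of i.i.d. functions with mean $S^*g$, each bounded pointwise by $\sqrt2|F_g(w_j^0)|$. Also $|F_g|\le\sqrt2\|g\|_n$, and $\mathbb E|F_g|^2=\|S^*g\|_{\mathcal H}^2$ by (19).

Apply the moment form of (T1) for the Hilbert norm $(\|f\|^2+\|Sf\|_n^2)^{1/2}$, and sum over $t$ by Minkowski's inequality. Using (8), (6) and $m\ge\tau L$,
$$(\mathbb E\,\Xi^L)^{1/L}\lesssim\sum_{t<T}\left(\sqrt{\frac Lm}\|S^*\bar g_t\|_{\mathcal H}+\frac Lm\|\bar g_t\|_n\right)\lesssim B\sqrt{\frac Lm}.$$
Markov's inequality proves (a).

(b) Define $\Psi_w:\mathbb R^{d+1}\to L^2$ by $\Psi_wv=(I-\hat P)(\phi_w^\top v)$. The squared norm of $(I-\hat P)J$ equals $\|\frac1M\sum_{j\le M}\Psi_{w_j^0}\Psi_{w_j^0}^*\|$. Lemma C.1(c), applied to each coordinate of $\phi_w$, gives $\operatorname{tr}\Psi_w\Psi_w^*\lesssim1$.

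For $\varphi\in L^2$, the functional $f\mapsto\langle\varphi,(I-\hat P)f\rangle$ is integration against a finite signed measure. By (19) and Lemma C.1(c),
$$\|\mathbb E\Psi_w\Psi_w^*\|\lesssim\omega\mu\asymp d^{-k-1/2}+L/n.$$
If $n\ge d^k\tau L$, the right side is $\lesssim\tau^{-1-1/(2k)}$, because $\tau\le d^k$. The first bound of Lemma A.1, with $a=1/(2k+1)$, then gives $O(1/\tau+L/m)=O(1/\tau)$. If instead $m\ge\tau^2$, use the second bound, together with $\omega\mu\lesssim1/\tau$ and $(\log m)/m\lesssim1/\tau$.

(c) Normalize $g$ so that $h=S^*g$ has $\|h\|_{\mathcal H}=1$. By Lemma C.1(a) and (b), $\|\Pi^\perp h\|_{\mathcal H}^2\lesssim\omega\mu\|g\|_n^2\lesssim\omega$. Let $p=\Sigma^{-1}\Pi h\in V$ and $F'(w)=\mathbb E_x[p(x)\phi_w(x)]$. By (19),
$$\mathbb E|F'|^2=\|\Pi h\|_{\mathcal H}^2\in[1/2,1],\qquad\mathbb E|F_g-F'|^2=\|\Pi^\perp h\|_{\mathcal H}^2\lesssim\omega.$$
By (13), each coordinate of $F'$ is a polynomial of degree at most $k+1$ in $\hat w$. Beckner's inequality and Minkowski's inequality give $\mathbb E|F'|^4\lesssim1$. By Paley–Zygmund, $\Pr(|F'|\ge1/2)\ge2c_*$ for a constant $c_*>0$. For small $\omega$, Markov's inequality gives $\Pr(|F_g-F'|\ge1/4)\le c_*$. Hence $\Pr(|F_g|\ge1/4)\ge c_*$.

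The function $|F_g(w)|^2$ is quadratic in $g$, which ranges over a space of dimension $r$. Since $m\ge Cd^kL$, (T7) shows that w.h.p., for every normalized $g$, at least $c_*M/2$ indices satisfy $|F_g(w_j^0)|\ge1/4$. By (18), $|Z^*g|^2\gtrsim\|S^*g\|_{\mathcal H}^2\ge\mu\|g\|_n^2/2$. ∎

**Proof of Theorem 4.3.** Work on the events of Lemmas C.1 and C.2. By (8) and (6), $\|h_t\|_{\mathcal H}\lesssim B$ and $\|G_t\|_n\lesssim B\sqrt\tau$. Therefore
$$|Z^*G_t|^2=\|h_t\|_{\mathcal H}^2+\langle G_t,S\xi_t\rangle_n\lesssim B^2+B\sqrt\tau\,\Xi\lesssim B^2.$$
Fix $C_0$ such that $|Z^*G_t|\le C_0B$ and $\|\bar g_t\|_n\le C_0B\beta_t$ for $t\le T$.

We will choose a constant $C_1\ge C_0+4$ and then a constant $C_2\ge C_0+1$. Put $R=C_2B$, and work also on the event of Theorem 4.2 for this $R$. Let
$$\zeta'=\sup_{\theta\in\Theta_R}\|Z_\theta-Z\|\lesssim C_2\zeta(B).$$
The constants in the hypotheses of the theorem are chosen last. They make $\sqrt\tau\,\mathcal E/B$ and $\zeta'\sqrt\tau$ as small as needed.

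*Step 1: consequences of the Jacobian bound.* For $\theta,\theta'\in\Theta_R$, integration along the segment gives $PS(f_{\theta'}-f_\theta)=\tilde Z(\theta'-\theta)$. Here $\tilde Z$ is an average of projected Jacobians, so $\|\tilde Z-Z\|\le\zeta'$ and $\|\tilde Z\|^2\le2$. In particular,
$$\|PSN_\theta\|_n\le\zeta'R\qquad(\theta\in\Theta_R).\tag{20}$$
Suppose $\tau=d^k$ and $\theta_s,\theta_{s+1}\in\Theta_R$. With $u=Z_{\theta_s}^*g_s$, we have $g_{s+1}=g_s-\eta\tilde Zu$, and so
$$\|g_{s+1}\|_n^2\le\|g_s\|_n^2-2\eta(1-\eta)|u|^2+4\eta\zeta'\|g_s\|_n|u|.$$
Lemma C.2(c) gives $|u|\ge(c\tau^{-1/2}-\zeta')\|g_s\|_n$. Since $\zeta'\sqrt\tau$ is small,
$$\|g_{s+1}\|_n\le e^{-c_1/\tau}\|g_s\|_n.\tag{21}$$
The constant $c_1>0$ does not depend on $c_0,C_0,C_1,C_2$. We take $c_0\le c_1/2$.

*Step 2: the error recursion.* Let $H=I-\eta Z^*Z$, so that $\|H\|\le1$. By (5),
$$g_t-\bar g_t=PS\xi_t+Ze_t+PSN_{\theta_t}.\tag{22}$$
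Also $e_0=0$ and $e_{t+1}=e_t-\eta Z^*(g_t-\bar g_t)-\eta(Z_{\theta_t}-Z)^*g_t$. Hence
$$e_t=-\eta\sum_{s<t}H^{t-1-s}\Big[Z^*PS\xi_s+Z^*PSN_{\theta_s}+(Z_{\theta_s}-Z)^*g_s\Big].\tag{23}$$
For $i\le T$ and small $c_0$,
$$\|ZH^i\|\lesssim\beta_i,\qquad\|ZH^iZ^*\|\lesssim\beta_i^2,\qquad\Big\|\eta\sum_{j<i}ZH^jZ^*\Big\|=\|I-(I-\eta ZZ^*)^i\|\le2.\tag{24}$$
The first two bounds follow from (12). If $\tau=d^k$, the exponential factor comes from Lemma C.2(c). If $\tau=T$, that factor is at least $e^{-1}$ and no spectral gap is needed.

*Step 3: induction.* We claim that, for all $t\le T$,
$$\theta_t\in\Theta_R,\qquad\|g_t\|_n\le C_1B\beta_t,\tag{25}$$
with $C_0+4$ in place of $C_1$ when $t\le\tau$. This holds at $t=0$. Assume it for all $s<t$. By (23), (24), (20) and (6),
$$|e_t|\lesssim\sqrt\tau\,(\Xi+\zeta'R+\zeta'C_1B),\qquad\|Ze_t\|_n\lesssim\Xi+\zeta'R\log d+\zeta'C_1B.$$
For the $\xi$-term in $Ze_t$, we wrote $\xi_s=\sum_{i<s}(\xi_{i+1}-\xi_i)$, exchanged the sums, and used the third bound in (24). Thus, for a constant $C_3$ depending on $C_1$ and $C_2$,
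$$|e_t|\le C_3\sqrt\tau\,\mathcal E,\qquad\Xi+\|Ze_t\|_n+\zeta'R\le C_3\mathcal E.\tag{26}$$
By the hypotheses, we may assume $C_3\sqrt\tau\,\mathcal E\le B$.

It follows that $|\theta_t-\theta_0|\le(C_0+1)B\le R$. By (3) and (6), for $C_2$ large in terms of $C_1$,
$$|w_j(t)-w_j^0|\le\frac\eta{\sqrt m}\sum_{s<t}\|g_s\|_n\le CC_1B\sqrt{\frac\tau m}\le R\sqrt{\frac\tau m}.$$
So $\theta_t\in\Theta_R$. Now (20), (22) and (26) give $\|g_t-\bar g_t\|_n\le B/\sqrt\tau$.

If $t\le\tau$, then $\tau^{-1/2}\le4\beta_t$, so $\|g_t\|_n\le(C_0+4)B\beta_t$. If $t>\tau$, then $\tau=d^k$, and (21) gives
$$\|g_t\|_n\le(C_0+4)B\beta_\tau e^{-c_1(t-\tau)/\tau}\le C_1B\beta_t.$$
Because $c_0\le c_1/2$, the last step holds for a constant $C_1$ depending only on $C_0$ and $c_1$. This proves (25), and hence (26), for all $t\le T$.

*Step 4: the population norm.* By Lemma C.1(c), Lemma C.2(b) and (26),
$$\|Je_t\|\le\|\hat PJe_t\|+\|(I-\hat P)Je_t\|\lesssim\|Ze_t\|_n+|e_t|/\sqrt\tau\lesssim\mathcal E.$$
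Also $\|\xi_t\|\le\Xi\lesssim\mathcal E$, and Theorem 4.2 gives $\|N_{\theta_t}\|\lesssim\mathcal E+B^2/\sqrt m$. The theorem follows from (5). ∎

### C.4 Proof of Proposition 2.1

Draw the coefficients of $f^*$ in the basis $Y$ from $\mathcal N(0,\frac{\varrho^2}{2r}I_r)$. Then $\|f^*\|\le\varrho$ with probability $1-o(1)$. The posterior is Gaussian, with precision matrix $\sigma_0^{-2}\sum_iY(x_i)Y(x_i)^\top+2r\varrho^{-2}I_r$. Since $|Y(x)|^2=r$, the eigenvalues $v_i$ of the posterior covariance satisfy $\sum_i1/v_i=ra$, where $a=n/\sigma_0^2+2r/\varrho^2$.

Projecting an estimator onto $V$ cannot increase its risk. By Anderson's inequality, given the data, the risk stochastically dominates $\sum_iv_iX_i^2$ with independent standard normal $X_i$. Let $v_i'=\min\{v_i,r^{1/4}/a\}$. Then $\sum_i1/v_i'\le ra(1+r^{-1/4})$, and Cauchy–Schwarz gives $\sum_iv_i'\ge(1-o(1))r/a$. The variance of $\sum_iv_i'X_i^2$ is at most $2r^{3/2}/a^2$. By Chebyshev's inequality, the risk is at least $(1-o(1))r/a$ with probability $1-o(1)$ under the prior. Hence the same holds for some fixed $f^*$ in the ball. ∎
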